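# The Minimum Age of Information of Multiple Sources over a Long Multi-Hop Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ sources that sample at will and send uncoded status updates to a monitor over a common path of $H$ slotted, non-interfering links with independent memoryless erasures. We determine the minimum weighted Age of Information (AoI) over all sampling and scheduling policies, up to a factor $1+O((\ln H/H)^{1/4})$. The estimate is uniform in $N$, in the weights and in the link success probabilities, provided that the smallest success probability is fixed in $(0,1)$. The lower bound covers controllers that know all future erasures, yet it is met by periodic sampling with static priorities. For equal weights and a fixed common success probability $q<1$, the minimum average AoI is
$$\frac1q\Big(H+\frac N2+\frac43\sqrt{(1-q)NH}\Big)+O\big(\sqrt{N+H}\big)$$
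for all $N$ and $H$. In this symmetric case, lossless round-robin sampling is strictly suboptimal when $N$ and $H$ grow in proportion. For equal weights, we also show that the best source-agnostic policy is within the sharp factor $2N/(N+1)$ of the optimum.

## 1 Introduction

The AoI of a source is the time since the generation of its freshest update at the monitor. When sources share a network, a designer must decide how often each one samples and which packet is served next.

Akar and Doğan [1] approach these questions in discrete time, with the network represented by one geometric server. They compute the AoI distributions of three packet management disciplines, optimize the sampling probabilities by exhaustive search, and find that none of the three disciplines is always best. This raises the question of what the best possible system achieves. It also raises the question of what changes when the network is a path of queues, whose delay depends on the traffic sent into it.

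We answer both questions for long paths. The server is replaced by $H$ links in series, and link $h$ succeeds with probability $q_h$ in each slot. Three classes of policies are considered:

- **Arbitrary policies.** These may be centralized and randomized, and may know the entire future of every link.
- **Periodic Sampling with Priorities (PSP).** Each source samples at its own constant rate, and all links serve the sources in one fixed order.
- **Source-agnostic policies.** Decisions are made without regard to the source of a packet. The disciplines of [1] are of this kind.

The main contribution is an asymptotically exact formula for the minimum weighted AoI $J^*$ over arbitrary policies. With weights $w_n$ and $q_*=\min_h q_h$, put
$$
D(u)=\sum_{h=1}^H\Big(1+\frac{q_h(1-q_h)}{(q_h-u)^2}\Big),
$$
$$
V=\max_{P\in\mathbb R^N}\Big\{\sum_{n}w_nP_n-\int_0^{q_*}\max_n\frac{w_n}{2}\big((P_n-D(u))^+\big)^2du\Big\}. \tag{1}
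$$
For fixed $q_*\in(0,1)$, Theorem 1 shows that $J^*/V\to1$ as $H\to\infty$, uniformly in all other parameters, and that PSP attains this limit. Both $V$ and the sampling rates come from a one-dimensional root search.

Theorem 2 gives the closed form in the abstract. Its optimal policy treats identical sources unequally, and Corollary 1 shows that lossless round-robin sampling cannot match it. Theorem 3 quantifies the cost of source-agnostic operation for equal weights.

Section 2 reviews related work. Section 3 develops the queueing estimates. Section 4 states and proves the theorems. Section 5 evaluates the formulas, and Section 6 concludes.

## 2 Related Work on Multi-Source and Multi-Hop AoI

We begin with a single hop. Yates and Kaul [2] and Akar and Doğan [1] analyze prescribed multi-source disciplines. Kadota et al. [3] give scheduling policies with performance guarantees for weighted AoI. Sun, Uysal-Biyikoglu and Kompella [4] prove that maximum-age-first scheduling is optimal for symmetric costs, synchronized arrivals and one exponential server. They list multiple flows over multiple hops as a direction for future research.

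For one source and many hops, Bedewy, Sun and Shroff [5] prove that preemptive Last-Generated First-Served (LGFS) scheduling is optimal with exponential links. Yates [6] computes the resulting mean AoI on a line. Recent work treats the version age of one source over erasure lines [7] and the information velocity of such lines [8, 9].

For many sources and many hops, Farazi, Klein and Brown [10] give graph-theoretic bounds for all-to-all updating. Chiariotti et al. [11] give bounds and approximations for prescribed disciplines. The closest model is that of Tripathi, Talak and Modiano [12], which also allows general topologies and interference. They optimize within stationary randomized policies and propose age-difference and age-debt heuristics. On our symmetric line, their best stationary randomized policy has AoI $NH/q$. We know of no earlier asymptotically matching upper and lower bounds when both the number of sources and the number of unreliable hops are large.

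Several of our tools are classical:

- Tandem queues are related to last-passage percolation in [13], and convex duality between saturated and stationary tandems appears in [14].
- The rounding step in Lemma 4 is a form of Hajek's extremality of regular sequences [15].
- Combining workload bounds with priority rules follows the achievable region method [16].
- Theorem 2 uses Johansson's exact formula for geometric last-passage times [17].

## 3 Discrete-Time Queues in Tandem

We write $\bar q=1-q$ and $x^+=\max(x,0)$. For a sequence $A(t)$, we write $A[s,t]=A(s)+\dots+A(t)$. Throughout, $q_h\in(0,1]$ and $q_*=\min_hq_h<1$. Constants denoted by $C$, and those implicit in $O(\cdot)$, depend only on $q_*$.

The nodes are $0,\dots,H$, and their buffers are unlimited. Let $\sigma_h(t)$, $t\in\mathbb Z$, be independent Bernoulli$(q_h)$ variables. Between instants $t-1$ and $t$, link $h$ may attempt one packet held by node $h-1$ at instant $t-1$. The packet reaches node $h$ at instant $t$ if $\sigma_h(t)=1$. A packet generated at instant $s\ge0$ has time stamp $s$ and starts at node $0$. It is *delivered* when it reaches node $H$.

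For any set of packets, let $c_h(t)$ count those that have reached node $h$ by instant $t$. Under any schedule,
$$c_h(t)\le\min\{c_h(t-1)+\sigma_h(t),\;c_{h-1}(t-1)\}. \tag{2}$$
Equality holds if the set is *served greedily*. This means that none of its packets is discarded, and that every link attempts one of them whenever one is waiting.

For $t\ge s$, let $K_h(s,t)$ solve (2) with equality, with $K_0=\infty$ and $K_h(s,s)=0$ for $h\ge1$. Put
$$K=K_H,\qquad M(x)=E\,K(0,x),\qquad T_k=\min\{x:K(0,x)\ge k\}.$$
Thus $K$ counts the deliveries of a line that starts empty and has an unlimited supply at node $0$. Induction in (2) gives, on every sample path,
$$\#\{\text{packets with stamp}\ge s\text{ delivered by }t\}\le K(s,t). \tag{3}$$

Suppose that $A(t)$ packets are generated at each instant $t\ge0$ and served greedily. Induction in (2) also gives $c_h(t)=\min_{0\le s\le t}\{A[0,s-1]+K_h(s,t)\}$ for $h\geq 1$. Hence the number of packets in transit at instant $t$ is
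$$Q(t)=\max_{0\le y\le t}\{A[t-y,t]-K(t-y,t)\}. \tag{4}$$

Now let the input be an independent Bernoulli$(u)$ sequence $B$, with $0<u<q_*$. By the discrete-time Burke theorem [18], the steady-state output of each link is again Bernoulli$(u)$. The queue in front of link $h$ is therefore a birth-death chain with mean $u(1-u)/(q_h-u)$. Letting $t\to\infty$ in (4) yields
$$E\sup_{y\ge0}\{B[-y,0]-K(-y,0)\}=L(u):=\sum_{h=1}^H\frac{u(1-u)}{q_h-u}. \tag{5}$$

The function $D$ of Section 1 is $L'$. It is positive, convex and strictly increasing on $(-\infty,q_*)$, and it tends to infinity at $q_*$. Moreover, $D_0:=D(0)=\sum_h1/q_h$ lies in $[H,H/q_*]$. Define
$$\Lambda(x)=\sup_{0\le u<q_*}\{ux-L(u)\}=\int_0^{q_*}(x-D(u))^+du .$$
The next two lemmas turn the steady-state identity (5) into upper bounds on $M$.

**Lemma 1.** *For every integer $x\ge3$, $M(x)\le\Lambda(x)+3\sqrt{x\ln x}$.*

*Proof.* The queue lengths $Z_h(t)=K_h(0,t)-K_{h+1}(0,t)$, with $Z_0=\infty$, satisfy
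$$Z_h(t)=(Z_h(t-1)-\sigma_{h+1}(t))^++\sigma_h(t)\mathbf 1\{Z_{h-1}(t-1)>0\},\qquad 1\le h<H.$$
This recursion is monotone and starts from its smallest state, so the queue lengths increase stochastically in $t$. Since $M(y+1)-M(y)=q_H\Pr\{Z_{H-1}(y)>0\}$, the function $M$ is convex.

Put $v=M(x+1)-M(x)$ and $\gamma=\sqrt{\ln x/x}\le1$. Convexity and $M(y)\le q_*y$ give $v\le q_*$. If $v\le\gamma$, then $M(x)\le\gamma x$ and we are done.

Otherwise take $u=v-\gamma$ in (5). Let $\xi_y$ be $B[-y,0]-K(-y,0)$ minus its mean. From $M(y)\ge M(x)+v(y-x)$ we obtain
$$B[-y,0]-K(-y,0)\le\xi_y-\gamma y+1+vx-M(x).$$
Taking the supremum and then expectations gives
$$M(x)\le\Lambda(x)+1+\gamma x+E\sup_y(\xi_y-\gamma y).$$

Changing all link states in one slot changes $K$ by at most one, because the recursion (2) is nonexpansive in the maximum norm. So $\xi_y$ is a function of $2y+1$ independent inputs, each of which can change it by at most one. The bounded differences inequality [19] gives $Ee^{\theta\xi_y}\le e^{\theta^2(2y+1)/8}$. With $\theta=2\gamma$, Jensen's inequality gives
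$$E\sup_y(\xi_y-\gamma y)\le\frac1{2\gamma}\ln\sum_{y\ge0}e^{\gamma^2/2-\gamma^2y}\le\frac1{2\gamma}\ln\frac3{\gamma^2}\le\sqrt{x\ln x}.$$
Since $1\le\gamma x=\sqrt{x\ln x}$, the lemma follows. ∎

From now on, let
$$\varepsilon_H=(\ln H/H)^{1/4},\qquad\kappa=2\varepsilon_H/\sqrt{q_*},\qquad\rho=1+5\kappa .$$

**Lemma 2.** *There is $H_0=H_0(q_*)$ such that $M(x)\le\Lambda(\rho x)+\kappa$ for all $H\ge H_0$ and all integers $x\ge0$.*

*Proof.* Take $H$ large enough that $\kappa\le1/10$.

Suppose first that $x\ge(1-\kappa)D_0$, so that $x\ge0.9H$. For $0\le u\le\kappa q_*$,
$$D(u)\le D_0/(1-\kappa)^2\le x/(1-\kappa)^3\le(1+4\kappa)x.$$
The integral formula for $\Lambda$ then gives $\Lambda(\rho x)-\Lambda(x)\ge q_*\kappa^2x\ge3\sqrt{x\ln x}$. Now apply Lemma 1.

Suppose next that $x<(1-\kappa)D_0$. Then $M(x)\le x\Pr\{T_1\le x\}$. The variable $T_1$ is a sum of independent geometric variables $X_h$ with total mean $D_0$, and $\sum_hEX_h^2\le2D_0/q_*$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
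$$\Pr\{T_1\le(1-\kappa)D_0\}\le\exp\Big(-\frac{\kappa^2D_0^2}{2\sum_hEX_h^2}\Big)\le e^{-\sqrt{H\ln H}}.$$
Hence $M(x)\le(H/q_*)e^{-\sqrt{H\ln H}}\le\kappa$ for large $H$. ∎

## 4 Optimum Sampling and Scheduling for AoI

The sources are at node $0$ and the monitor is at node $H$. A packet carries one sample of one source and is forwarded intact. Table 1 fixes the order of events.

**Table 1.** Order of events at instant $t$.

| Event | Description |
|---|---|
| 1 | Successful attempts begun at instant $t-1$ are completed. |
| 2 | The AoI $\Delta_n(t)$ is set to $t$ minus the largest stamp of a delivered source-$n$ packet, or to $t$ if there is none. |
| 3 | Any of the sources may generate a packet with stamp $t$. |
| 4 | Each link may begin an attempt with one packet. |

A policy is any rule for Events 3 and 4. It may discard packets, and it may depend on all of $\sigma$. For weights $w_1\ge\dots\ge w_N>0$ with sum one, its cost is
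$$J=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=1}^\tau\sum_{n=1}^Nw_nE\Delta_n(t).$$
The infimum over all policies is $J^*$.

The idea of the solution is as follows. By (5), extra traffic served below a total rate $u$ adds $D(u)$ packets in transit per unit of rate. So $D(u)$ acts as the delay available at position $u$ in the priority order. We assign an interval of positions to each source, and then show that no policy does appreciably better.

### 4.1 Choice of the Sampling Rates

We seek $0=u_0<u_1<\dots<u_N<q_*$ and $P_1,\dots,P_N$ such that
$$\int_{u_{n-1}}^{u_n}(P_n-D(u))\,du=1\qquad(1\le n\le N), \tag{6}$$
$$P_N=D(u_N),\qquad\sqrt{w_n}\,(P_n-D(u_n))=\sqrt{w_{n+1}}\,(P_{n+1}-D(u_n))\quad(n<N). \tag{7}$$
Given a solution, put
$$r_n=u_n-u_{n-1},\qquad d_n=\frac{L(u_n)-L(u_{n-1})}{r_n},\qquad U=\sum_nw_n\Big(\frac1{2r_n}+d_n\Big).$$
Equation (6) says that $P_n=d_n+1/r_n$. Thus $r_n$, $d_n$ and $P_n$ are the nominal sampling rate, delay and peak AoI of source $n$. Note that $U\ge H$ and $\sum_nw_nP_n\le2U$.

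**Lemma 3.** *Equations (6) and (7) have a solution. For any solution, $P$ attains the maximum in (1), the sequence $w_n/r_n$ is nonincreasing, and*
$$0\le U-V\le\frac14\sum_nw_n\big(D(u_n)-D(u_{n-1})\big)\le CH^{-1/4}U. \tag{8}$$

*Proof.* *Existence.* Choose $u_N\in[0,q_*)$ and solve (7) and (6) alternately for $P_N,u_{N-1},P_{N-1},\dots,u_0$, allowing negative $u_n$. Inductively $P_n\ge D(u_n)$, so each step has a unique solution, which is continuous in $u_N$.

If $u_N=0$, then $u_0<0$. If $u_n\to q_*$, then $P_n\to\infty$, and (6) forces $u_{n-1}\to q_*$. Hence $u_0\to q_*$ as $u_N\to q_*$, and some value of $u_N$ gives $u_0=0$. It can be found by bisection.

*Optimality.* Let $\ell_n(x)=\sqrt{w_n}(P_n-x)$. The difference $\ell_n-\ell_{n+1}$ is nonincreasing and vanishes at $D(u_n)$. Therefore $\ell_n$ is the largest of these lines on $[D(u_{n-1}),D(u_n)]$, and it is nonnegative there. Beyond $D(u_N)$, all the lines are nonpositive.

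At any $P'$, the objective in (1) is at most
$$\sum_nw_n\Big[P_n'-\frac12\int_{u_{n-1}}^{u_n}\big((P_n'-D(u))^+\big)^2du\Big],$$
and equality holds at $P'=P$. This expression is concave in $P'$, and its gradient vanishes at $P$ by (6). So $P$ is a maximizer. Substituting $P_n=d_n+1/r_n$ gives
$$V=U-\sum_nw_ne_n,\qquad e_n=\frac12\int_{u_{n-1}}^{u_n}(D(u)-d_n)^2du .$$
Also, $w_n/r_n=\sqrt{w_n}\max_j\ell_j(d_n)$. Both factors are positive and nonincreasing in $n$.

*The error term.* Let $\omega_n=D(u_n)-D(u_{n-1})$. Convexity of $D$ gives $1/r_n\ge D(u_n)-d_n\ge\omega_n/2$. Hence $e_n\le r_n\omega_n^2/8\le\omega_n/4$, and $\omega_n^2\le r_n\omega_nD'(u_n)\le2D'(u_n)$.

Since $D(u)\ge q_*\bar q_*/(q_*-u)^2$, we have
$$D'(u)\le\frac{2D(u)}{q_*-u}\le CD(u)^{3/2}.$$
It follows that $\omega_n\le CP_n^{3/4}\le CH^{-1/4}P_n$. This proves (8). ∎

### 4.2 Periodic Sampling with Priorities (PSP)

Fix $\delta\in(0,1)$ and let $\lambda_n=(1-\delta)r_n$. The sources draw independent uniform phases $\phi_n\in[0,1)$.

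- Source $n$ samples at instant $t\ge1$ if $\lfloor\lambda_nt+\phi_n\rfloor>\lfloor\lambda_n(t-1)+\phi_n\rfloor$.
- Each link attempts the oldest waiting packet of the lowest-numbered source present. A packet waits until an attempt succeeds.

The only feedback needed is a per-link acknowledgment.

**Lemma 4.** *For all $N$ and $H$, the cost of PSP satisfies*
$$J_{\rm PSP}\le\frac{U+1/(2\delta)}{1-\delta}.$$

*Proof.* Fix $t$. Let $Y_n$ be the number of source-$n$ packets in transit. Let $\psi_n$ be the fractional part of $\lambda_nt+\phi_n$, which is uniform on $[0,1)$.

The $j$th packet of source $n$ has stamp at least $(j-\phi_n)/\lambda_n$, and the first $\lfloor\lambda_nt+\phi_n\rfloor-Y_n$ packets have been delivered. Hence $\Delta_n(t)\le(\psi_n+Y_n)/\lambda_n$, which also holds if none has been delivered. Therefore
$$E\Delta_n(t)\le\frac{1/2+EY_n}{\lambda_n}. \tag{9}$$

The packets of sources $1,\dots,n$ are served greedily, so $Q_n=Y_1+\dots+Y_n$ is given by (4). Source $j$ generates at most $\lceil\lambda_j(y+1)-\psi_j\rceil$ packets during $[t-y,t]$. Let $\Pi_j$ be an i.i.d. Poisson$(\lambda_j)$ sequence. For any integers $f(0),\dots,f(t)$,
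$$
\begin{aligned}
E\max_y\{\lceil\lambda_j(y+1)-\psi_j\rceil+f(y)\}
&=E\big\lceil\max_y\{\lambda_j(y+1)+f(y)\}-\psi_j\big\rceil\\
&=\max_y\{\lambda_j(y+1)+f(y)\}\\
&\le E\max_y\{\Pi_j[t-y,t]+f(y)\}.
\end{aligned}
$$
The last step is Jensen's inequality.

Apply this to $j=1,\dots,n$ in turn, conditioning each time on $\sigma$ and on the other inputs. All of these are integer valued. We obtain
$$EQ_n\le E\sup_{y\ge0}\{\Pi[-y,0]-K(-y,0)\},$$
where $\Pi$ is i.i.d. Poisson with mean $\lambda=(1-\delta)u$, and $u=u_n$.

Since $1-e^{-\lambda}\le u$, we can couple $\Pi$, slot by slot, with a Bernoulli$(u)$ sequence $B$ so that $B=1$ whenever $\Pi\ge1$. The differences $\zeta=\Pi-B$ satisfy
$$\zeta\ge-1,\qquad E\zeta=\lambda-u,\qquad E\zeta^2=\lambda^2+u-\lambda.$$
By (5), $EQ_n\le L(u)+EW$, where $W=\sup_y(\zeta[-y,0])^+$.

The variable $W$ has finite moments, because $\zeta$ has negative mean and exponential moments. It has the same law as $(W+\zeta)^+$, with $\zeta$ an independent increment. Write $W+\zeta=(W+\zeta)^+-I$, where $I\in\{0,1\}$. First moments give $EI=u-\lambda$, and second moments give $2\,EW\,E\zeta+E\zeta^2=EI$. Thus $EW=\lambda^2/(2(u-\lambda))$, and
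$$EQ_n\le L(u_n)+\frac{u_n}{2\delta}.$$

By Lemma 3, $w_n/\lambda_n$ is nonincreasing. Summation by parts therefore gives
$$\sum_n\frac{w_n}{\lambda_n}EY_n\le\sum_n\frac{w_n}{\lambda_n}\Big(r_nd_n+\frac{r_n}{2\delta}\Big).$$
Combining this with (9) proves the lemma. ∎

### 4.3 Arbitrary Policies

We first limit the number of packets that any policy can deliver quickly.

**Lemma 5.** *Let $H\ge H_0$. Under any policy, let $S_i$ be the delays of the packets delivered by instant $\tau$. For every real $z\ge0$,*
$$E\sum_i(z-\rho S_i)^+\le\rho(\tau+z+1)(\Lambda(z)+\kappa).$$

*Proof.* Let $x=\lfloor z/\rho\rfloor$. Exactly $(x+1-S_i)^+$ integer windows $[s,s+x]$ contain both the stamp and the delivery instant of packet $i$. All these windows have $-x\le s\le\tau$. By (3),
$$\sum_i(z-\rho S_i)^+\le\rho\sum_i(x+1-S_i)^+\le\rho\sum_{s=-x}^\tau K(s,s+x).$$
The right side does not depend on the policy. Take expectations and apply Lemma 2. ∎

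We can now prove the main result.

**Theorem 1.** *Fix $q_*\in(0,1)$. There are constants $C$ and $H_1$ with the following property. For every $H\ge H_1$, all link probabilities with minimum $q_*$, every $N$ and all weights, PSP with $\delta=H^{-1/2}$ satisfies*
$$(1-C\varepsilon_H)\,V\le J^*\le J_{\rm PSP}\le(1+C\varepsilon_H)\,V,$$
*where $\varepsilon_H=(\ln H/H)^{1/4}$ and $V$ is given by (1).*

*Proof.* The upper bound follows from Lemma 4, (8) and $U\ge H$.

For the lower bound, take $P$ from Lemma 3 and define
$$\pi(x)=\max_n\frac{w_n}2\big((P_n-x)^+\big)^2 .$$
This function is convex and nonincreasing, and it vanishes for large $x$. So there is a positive measure $\alpha$ of bounded support such that $\pi(x)=\int(z-x)^+\alpha(dz)$ for $x\ge0$. Its mass is $|\pi'(0+)|\le\max_nw_nP_n\le2U$. By Fubini's theorem and Lemma 3,
$$\int\Lambda\,d\alpha=\int_0^{q_*}\pi(D(u))\,du=\sum_nw_nP_n-V .$$
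Integrating Lemma 5 against $\alpha$ shows that every policy satisfies
$$\limsup_{\tau\to\infty}\frac1{\rho\tau}E\sum_i\pi(\rho S_i)\le\sum_nw_nP_n-V+2\kappa U. \tag{10}$$

After the first delivery of source $n$, we have $\Delta_n(t)=S_i+j$. Here $i$ is its freshest delivered packet, and $j\ge0$ is the time since that packet was delivered. Distinct instants $t$ give distinct pairs $(i,j)$. Comparison with an integral gives
$$\sum_{j\ge0}w_n\big(P_n-\rho(S_i+j+1)\big)^+\le\frac{w_n}{2\rho}\big((P_n-\rho S_i)^+\big)^2\le\frac{\pi(\rho S_i)}\rho .$$
Before the first delivery, $\Delta_n(t)=t$, and the same estimate applies with $S_i$ replaced by zero. Consequently,
$$\sum_{t=1}^\tau\sum_nw_n\big(P_n-\rho(\Delta_n(t)+1)\big)\le\frac1\rho\Big(N\pi(0)+\sum_i\pi(\rho S_i)\Big).$$

Take expectations, divide by $\tau$ and use (10). The terms $\sum_nw_nP_n$ cancel, leaving
$$J\ge\frac{V-2\kappa U}\rho-1 .$$
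By (8) and $U\ge H$, the right side is at least $(1-C\varepsilon_H)V$ for large $H$. ∎

### 4.4 Identical Sources and Links

In this subsection, $w_n=1/N$ and $q_h=q<1$. For $k>0$, put
$$g(k)=\min_{0<u<q}\frac{k+L(u)}u=\frac{H+k+2\sqrt{\bar qkH}}q .$$
Then $\Lambda(g(k))=k$.

By (7), all $P_n$ equal a common value $P$. Summing (6) gives $\Lambda(P)=N$, so $P=g(N)$. Therefore
$$V=P-\frac1N\int_0^P\Lambda(x)\,dx=\frac1N\int_0^Ng(k)\,dk=\frac1q\Big(H+\frac N2+\frac43\sqrt{\bar qNH}\Big). \tag{11}$$
The nominal periods $1/r_n=P-d_n$ decrease with $n$. Thus the sources with higher priority sample less often.

To obtain a sharper error term than in Theorem 1, we estimate $ET_k$. In the saturated line, packet $i$ crosses link $h$ at time $T(i,h)=\max\{T(i-1,h),T(i,h-1)\}+X_{i,h}$. The $X_{i,h}$ are independent geometric variables on $\{1,2,\dots\}$ with parameter $q_h$. So $T_k$ is the largest sum of these variables along a monotone lattice path from $(1,1)$ to $(k,H)$.

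Let $m=\min(k,H)$ and $m'=\max(k,H)$. We use two results of Johansson [17, Theorem 1.1 and Proposition 1.3], stated in our notation.

- **(J1)** The expected last-passage time of the $jk\times jH$ rectangle, divided by $j$, tends to $g(k)$ as $j\to\infty$.
- **(J2)** The variable $T_k-m'$ has the law of $\max_ix_i$, where $(x_1,\dots,x_m)\in\mathbb Z_{\ge0}^m$ has probability proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_i\mu(x_i),\qquad\mu(x)=\binom{x+m'-m}x\bar q^{\,x}.$$

**Lemma 6.** *For all integers $k,H\ge1$, $\;g(k)-10\sqrt{m'}/q\le ET_k\le g(k)$.*

*Proof.* Concatenating paths through $j$ diagonal blocks shows that the $jk\times jH$ rectangle has expected last-passage time at least $jET_k$. The upper bound follows from (J1).

The orthonormal polynomials $p_j$ of $\mu$ are the Meixner polynomials. They satisfy $xp_j=a_{j+1}p_{j+1}+b_jp_j+a_jp_{j-1}$, where [20, Section 9.10]
$$a_j=\frac{\sqrt{\bar q\,j(j+m'-m)}}q,\qquad b_j=\frac{j+\bar q(j+m'-m+1)}q .$$
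By (J2) and the Cauchy–Binet formula, $\Pr\{T_k-m'\le y\}=\det\Gamma$, with
$$\Gamma_{ij}=\sum_{x\le y}p_i(x)p_j(x)\mu(x),\qquad 0\le i,j<m.$$

The eigenvalues of $\Gamma$ lie in $[0,1]$, so $\det\Gamma\le v^{\mathsf T}\Gamma v$ for every unit vector $v$. Hence $T_k-m'$ stochastically dominates the probability law $(\sum_jv_jp_j)^2\mu$. Taking means,
$$ET_k\ge m'+\sum_jb_jv_j^2+2\sum_ja_jv_{j-1}v_j .$$
Let $l=\lceil\sqrt m\rceil$. Take $v_j=l^{-1/2}$ for $m-l\le j<m$, and $v_j=0$ otherwise. Then
$$qET_k\ge m+m'-2l+2\Big(1-\frac1l\Big)\Big(1-\frac lm\Big)\sqrt{\bar qmm'}\ge qg(k)-10\sqrt{m'}.\qquad∎$$

**Theorem 2.** *Let $w_n=1/N$ and $q_h=q\in(0,1)$. For all $N,H\ge1$,*
$$J^*=\frac1q\Big(H+\frac N2+\frac43\sqrt{\bar qNH}\Big)+O\big(\sqrt{N+H}\big),$$
*where the implied constant depends only on $q$. PSP with $\delta=(N+H)^{-1/2}$ satisfies the same estimate.*

*Proof.* The middle sum in (8) telescopes, so $U-V\le(g(N)-H/q)/(4N)\le C\sqrt H$. Lemma 4 and (11) then give $J_{\rm PSP}\le V+C\sqrt{N+H}$.

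For the lower bound, suppose that the $k$th smallest AoI at instant $t$ is at most $x<t$. Then $k$ packets with stamps at least $t-x$ have been delivered, so $K(t-x,t)\ge k$ by (3). The mean of the $k$th smallest AoI is therefore at least $\sum_{x=0}^{t-1}\Pr\{T_k>x\}$. This argument does not require equal $q_h$, and it yields
$$J^*\ge\frac1N\sum_{k=1}^NET_k. \tag{12}$$
Now apply Lemma 6, the inequality $\sum_{k=1}^Ng(k)\ge\int_0^Ng$, and (11). ∎

The error term cannot be improved uniformly in $N$ and $H$. Indeed, for $N=1$, (12) and Theorem 3 below give $J^*=H/q$.

Call a policy *lossless round-robin* if all sources sample with one common integer period, every packet is delivered, and each source's packets are delivered in order. The period, the offsets and the link schedules are otherwise arbitrary.

**Corollary 1.** *In the setting of Theorem 2, with $H\ge H_0$, every lossless round-robin policy has*
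$$J\ge(1-C\varepsilon_H)\,\frac1q\Big(H+\frac N2+\sqrt2\sqrt{\bar qNH}\Big).$$
*In particular, $\liminf J/J^*>1$ if $H\to\infty$ and $N/H$ tends to a positive finite limit.*

*Proof.* Let the period be $X$, and put $u=N/X$. After its first delivery, the AoI of a source equals the time since its last sample plus $X$ times its number of packets in transit. So $J=(X-1)/2+\bar Q/u$, where $\bar Q$ is the upper time average of $EQ(t)$.

We may assume that $\bar Q<\infty$. Then $EQ(\tau)$ is bounded along some sequence $\tau\to\infty$. Along this sequence, the mean number of deliveries is $u\tau+o(\tau)$. Also $\sum_iS_i\le\sum_{t=0}^\tau Q(t)$. Lemma 5 therefore gives
$$uz-\rho\bar Q\le\rho(\Lambda(z)+\kappa).$$
Taking $z=g(N/2-\kappa)$ yields $J\ge g(N/2-\kappa)/\rho-1/2$. Finally, concavity of $g$ gives $g(N/2-\kappa)\ge(1-2\kappa)g(N/2)$. ∎

### 4.5 Source-Agnostic Policies

A policy is *source-agnostic* if it has the following three properties:

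- At most one packet enters the line at each instant.
- The source labels of these packets are i.i.d., with probabilities $\theta_1,\dots,\theta_N$ chosen by the designer.
- The link states and all generation, discarding and scheduling decisions are jointly independent of the labels.

For $H=1$, this class contains the three disciplines of [1] with any Bernoulli parameters. Let $J^*_{\rm ag}$ be the minimum cost in the class.

**Theorem 3.** *For equal weights, all $N$ and $H$, and any link probabilities,*
$$J^*_{\rm ag}\le\frac{2N}{N+1}\,J^*,$$
*with equality when $H=1$. If $q_h=q\in(0,1)$ for all $h$, then*
$$J^*_{\rm ag}=\frac1q\Big(H+N+\sqrt\pi\sqrt{\bar qNH}\Big)+O\big(\sqrt{N+H}\big).$$

*Proof.* Let $x<t$, and let $F$ be the number of packets with stamp at least $t-x$ that are delivered by $t$. Independence of the labels and (3) give
$$\Pr\{\Delta_n(t)>x\}=E(1-\theta_n)^F\ge E(1-\theta_n)^{K(0,x)} .$$
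By convexity, the average of the right side over $n$ is smallest when all $\theta_n=1/N$. Summing over $x$ gives $J^*_{\rm ag}\ge ET_G$, where $G$ is an independent geometric variable with mean $N$.

To attain this bound, generate one uniformly labeled packet at every instant. Use the LGFS rule of [5] at every link, and discard nothing. For each $s$, the packets with stamps at least $s$ are then served greedily, and node $0$ never runs out of them. So (3) is an equality, and $J^*_{\rm ag}=ET_G$.

We next show that $k\mapsto ET_k$ is concave, with $T_0=0$. Let $T^{i,j}$ be the last-passage time from $(i,1)$ to $(j,H)$. For $k\ge3$, a path from $(1,1)$ to $(k,H)$ meets every path from $(2,1)$ to $(k-1,H)$. Exchanging their tails gives
$$T^{1,k}+T^{2,k-1}\le T^{1,k-1}+T^{2,k}.$$
Together with $T^{1,2}\le T^{1,1}+T^{2,2}$, this proves concavity.

It follows that $ET_k$ is a nonnegative combination of the functions $\min(k,j)$, $1\le j\le\infty$. For $R$ uniform on $\{1,\dots,N\}$,
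$$E\min(G,j)\le\min(N,j)\le\frac{2N}{N+1}E\min(R,j).$$
Hence $ET_G\le\frac{2N}{N+1}ET_R$, and (12) gives the stated inequality.

For $H=1$, we have $ET_G=N/q$. Serving the sources cyclically, each with fresh samples until it succeeds, has cost $(N+1)/(2q)$. So equality holds.

For identical links, Lemma 6 and Jensen's inequality give $ET_G=Eg(G)+O(\sqrt{N+H})$. For $N\ge2$, $G$ has the law of the ceiling of an exponential variable whose mean lies in $[N-1,N]$. Hence $E\sqrt G=\sqrt{\pi N}/2+O(1)$, which gives the last formula. ∎

## 5 Numerical Results

Table 2 evaluates the formulas above for $N=H\to\infty$, at the three service probabilities used in [1]. No simulation is involved. The second column is the elementary bound obtained from (12) and $ET_k\ge(H+k-1)/q$, which ignores queueing at the relays. The last column is the limiting load of PSP, obtained from $u_N/q=\sqrt N/(\sqrt N+\sqrt{\bar qH})$.

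**Table 2.** Limiting average AoI divided by $H$, for equal weights and $N=H$.

| $q$ | Elementary bound | Optimum (PSP) | Lossless round-robin, at least | Best source-agnostic | Load of PSP |
|---|---|---|---|---|---|
| 0.05 | 30 | 55.99 | 57.56 | 74.55 | 0.506 |
| 0.10 | 15 | 27.65 | 28.41 | 36.81 | 0.513 |
| 0.25 | 6 | 10.62 | 10.89 | 14.14 | 0.536 |

Three observations follow.

- Queueing at the relays accounts for more than 40% of the optimum AoI. Knowledge of future erasures does not reduce this term at leading order.
- The asymptotically optimal policy uses only about half of the capacity of the path.
- Lossless round-robin loses at least 2.6%, and the best source-agnostic policy loses about 33%.

## 6 Conclusions

We have determined, to leading order in the path length, the minimum weighted AoI of any number of generate-at-will sources that share a path of memoryless erasure links without coding. Periodic sampling with static priorities attains it, even in competition with noncausal centralized control. For identical sources and links, the optimum contains the term $\frac43\sqrt{\bar qNH}/q$, which is of leading order only when $N$ and $H$ are comparable.

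The results do not identify the exact optimum for short paths, and we do not claim that the exponent $1/4$ in Theorem 1 is best possible. Sources with prescribed random arrivals, partially overlapping routes and link interference are not covered by Theorems 1 and 2.
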